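# Separability of set-valued data sets by kernels and the critical dimension of the support function machine

Claude

*Autonomous unpublished manuscript*

**Keywords:** Support function machine; Support vector machine; Set-valued data; Kernel; Margin

**Abstract**

The support function machine (SFM) separates convex sets in the Banach space $C(S)$, whereas a support vector machine (SVM) works in a Hilbert space. We ask whether an SVM with a suitable kernel can nevertheless replace SFM. The dimension $d\ge2$ is fixed, the data are compact convex subsets of the unit ball of $\mathbb R^d$, and kernels are bounded by one but otherwise arbitrary. Firstly, we construct kernels that separate every data set of SFM margin $\gamma$ with a margin of order at least $\gamma$ for $d=2,3$, $\gamma/\log(1/\gamma)$ for $d=4$, and $\gamma^{(d-2)/2}$ for $d\ge5$. For $d\ge4$ the kernel depends on $\gamma$. Secondly, we prove that no kernel can guarantee a better order. Hence a constant fraction of the SFM margin can be guaranteed if and only if $d\le3$. Thirdly, we give a necessary and sufficient condition for one kernel to retain prescribed nonincreasing fractions of the margins $2^{-j}$ simultaneously. Finally, two examples treat the $L^2$ kernel and two-layer ReLU networks.

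## 1. Introduction

When an object is measured several times, the natural datum is a set of vectors. Chen et al. [7] introduced the support function machine (SFM) to classify such data without reducing each set to its mean. A convex set is represented by its support function in $C(S)$, where $S$ is the unit ball of $\mathbb R^d$, and two classes are separated by a hyperplane given by a Radon measure. Chen, Xue, Ma and Ha [8] then studied when separation is possible and when support hyperplanes exist. They stress that $C(S)$ has no inner product, which distinguishes SFM from the support vector machine (SVM).

However, this difference between the spaces does not by itself show that the machines differ in power. Support functions form a small part of $C(S)$, and an SVM may use any nonlinear feature map. This leads to the following question.

*If a set-valued data set has SFM margin $\gamma$, what margin can a kernel, chosen before seeing the data, guarantee on it?*

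There are two reasons to ask. First, a kernel that retains the margin would replace an optimization over measures by the usual quadratic program, and would make Hilbert space margin bounds available for SFM-separable data. Second, if no such kernel exists, there is a quantitative reason to work in $C(S)$.

Kernels for convex sets have been used in SVMs [13], and inner products of convex bodies are studied in [6]. The comparison between the $L^2$ and Hausdorff metrics [14] gives a margin of order $\gamma^{(d+1)/2}$ for the $L^2$ inner product of support functions. In the plane, the elementary Sobolev embedding gives order $\gamma$. Both facts are recalled in Section 6. Limits on the margins of arbitrary kernels are known for general concept classes [4,11] and for low-dimensional halfspaces [1,10]. Ashlagi et al. [2] recently constructed a class that is learnable with margin but embeds in no Banach space where margin classification is learnable. To our knowledge, the question above has not been considered.

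Let $\rho_d(\gamma)$ be the best guarantee, defined precisely in Section 2. We prove that for fixed $d\ge2$ and $0<\gamma\le1/2$,

$$
\rho_d(\gamma)\asymp r_d(\gamma):=
\begin{cases}
\gamma, & d=2,3,\\
\gamma/\log(1/\gamma), & d=4,\\
\gamma^{(d-2)/2}, & d\ge5.
\end{cases}
\tag{1}
$$

These orders are attained by feature maps that are linear in the support function. The matching bounds hold for all normalized feature maps, including nonlinear and discontinuous ones.

Section 2 fixes the definitions. Section 3 constructs the kernels, and Section 4 proves that they are optimal. Section 5 determines what one kernel can achieve at all margins simultaneously. Section 6 gives two examples, and Section 7 concludes.

## 2. Some preliminaries about SFM and kernels

Throughout, $d\ge2$ and $S$ is the closed Euclidean unit ball of $\mathbb R^d$. The family of nonempty compact convex subsets of $S$ is denoted by $\mathcal K_d$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d$. We write $s_+=\max(s,0)$, and $\delta_s$ is the unit mass at $s$. The Fourier transform of a measure is $\hat\nu(\xi)=\int e^{-i\langle\xi,s\rangle}d\nu(s)$, and similarly for functions.

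The support function of $A\in\mathcal K_d$ is $\sigma_A(u)=\max_{x\in A}\langle x,u\rangle$. It is convex, positively homogeneous and $1$-Lipschitz on $\mathbb R^d$.

**Definition 1** (cf. [7,8])**.** A *data set* is a finite family $T=\{(A_i,y_i)\}\subset\mathcal K_d\times\{-1,1\}$ in which both labels occur. It is *$\gamma$-separable* if there are a real Radon measure $\mu$ on $S$ with $|\mu|(S)\le1$ and a number $\beta$ such that

$$
y_i\Big(\int_S\sigma_{A_i}\,d\mu+\beta\Big)\ge\gamma\quad\text{for all } i.
$$

**Definition 2.** A *feature map* is any map $\Phi$ from $\mathcal K_d$ into the unit ball of a real Hilbert space. Its kernel is $\langle\Phi(A),\Phi(B)\rangle$. The *SVM margin* of $T$ is

$$
m_\Phi(T)=\max_{\|w\|\le1,\ \beta\in\mathbb R}\ \min_i\ y_i\big(\langle w,\Phi(A_i)\rangle+\beta\big).
$$

The maximum is attained with $w$ in the span of the $\Phi(A_i)$. Since both labels occur, $0\le m_\Phi(T)\le1$, and a maximizer has $|\beta|\le1$.

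**Definition 3.** For $0<\gamma\le1/2$, put

$$
\rho_\Phi(\gamma)=\inf\{m_\Phi(T):T\text{ is }\gamma\text{-separable}\},\qquad
\rho_d(\gamma)=\sup_\Phi\rho_\Phi(\gamma).
$$

**Remark 1.** Two antipodal points of the unit sphere form a $1$-separable data set, so $\rho_\Phi\le1$. Every positive semidefinite kernel whose diagonal is at most one comes from a feature map. The bound on the diagonal only fixes the scale in which margins are measured.

## 3. Existence of kernels with a large margin

In this section we decompose a support function into dyadic scales by a standard mollification. Convexity supplies $3/2$ derivatives in $L^2$, an exponent familiar from the approximation of zonoids [5]. Evaluation at a point costs $(d-1)/2$ derivatives. The two numbers agree when $d=4$.

Put $k=d-1$ and $Q=[-2,2]^k$. For each of the $2d$ pairs $\alpha=(i,\pm)$, let $\iota_\alpha:\mathbb R^k\to\mathbb R^d$ insert $\pm1$ as the $i$th coordinate. The function $f_{A,\alpha}=\sigma_A\circ\iota_\alpha$ is convex and $1$-Lipschitz, and $|f_{A,\alpha}(0)|\le1$.

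Fix a smooth even probability density $\varphi$ supported in the unit ball of $\mathbb R^k$. Let $\varphi_j(x)=2^{jk}\varphi(2^jx)$ for $j\ge0$, and let $\varphi_{-1}=0$. For $j\ge0$ define

$$
D_j(A)=\Big(\big(f_{A,\alpha}*(\varphi_j-\varphi_{j-1})\big)\big|_Q\Big)_\alpha\in E:=L^2(Q)^{2d}.
$$

**Lemma 1.** *There is $C_1=C_1(d)$ such that $\|D_j(A)\|\le C_12^{-3j/2}$ for all $A\in\mathcal K_d$ and $j\ge0$.*

**Proof.** Write $f=f_{A,\alpha}$ and $g_j=f*\varphi_j-f$. Jensen's inequality and the Lipschitz bound give $0\le g_j\le2^{-j}$.

Fix a smooth compactly supported $\chi\ge0$ that equals one on $Q$. Since $\varphi$ is even, Taylor's formula gives $|\chi*\varphi_j-\chi|\le C4^{-j}$. These differences are supported in a fixed compact set, and $|f(x)|\le1+|x|$. Therefore

$$
\int_Qg_j\le\int\chi g_j=\int f\,(\chi*\varphi_j-\chi)\le C4^{-j}.
$$

It follows that $\int_Qg_j^2\le C8^{-j}$. For $j\ge1$, the components of $D_j(A)$ are of the form $g_j-g_{j-1}$. The components of $D_0(A)$ are uniformly bounded. $\square$

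**Lemma 2.** *If $|\mu|(S)\le1$, there are $w_j\in E$ with $\|w_j\|\le C2^{jk/2}$ such that, for all $A\in\mathcal K_d$ and $J\ge0$,*

$$
\Big|\int_S\sigma_A\,d\mu-\sum_{j=0}^J\langle w_j,D_j(A)\rangle\Big|\le2^{1-J}.
$$

**Proof.** Write each $u\in S\setminus\{0\}$ as $\|u\|_\infty\,\iota_{\alpha(u)}(x(u))$ with $x(u)\in[-1,1]^k$. Taking the first admissible $\alpha$ makes this choice Borel measurable. Let $w_j$ represent the functional

$$
g\longmapsto\int_{S\setminus\{0\}}\|u\|_\infty\,\big(g_{\alpha(u)}*(\varphi_j+\varphi_{j-1})\big)(x(u))\,d\mu(u)
$$

on $E$. The convolution uses only values on $Q$, and the functional has norm at most $\|\varphi_j+\varphi_{j-1}\|_2\le C2^{jk/2}$. Moreover,

$$
\sum_{j=0}^J(\varphi_j-\varphi_{j-1})*(\varphi_j+\varphi_{j-1})=\varphi_J*\varphi_J .
$$

Every $1$-Lipschitz $f$ satisfies $|f*\varphi_J*\varphi_J-f|\le2^{1-J}$. The claim follows from $\sigma_A(u)=\|u\|_\infty f_{A,\alpha(u)}(x(u))$. $\square$

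For weights $\lambda_j\ge0$ with $\sum_j\lambda_j^2\le1$, Lemma 1 shows that

$$
\Phi_\lambda(A)=C_1^{-1}\big(\lambda_j2^{3j/2}D_j(A)\big)_{j\ge0}\in\ell^2(E)
$$

is a feature map. It is linear in $\sigma_A$.

**Lemma 3.** *If $2^{2-J}\le\gamma$ and $\lambda_0,\dots,\lambda_J>0$, then*

$$
\rho_{\Phi_\lambda}(\gamma)\ge c\,\gamma\Big(\sum_{j=0}^J\lambda_j^{-2}\,2^{(d-4)j}\Big)^{-1/2}.
\tag{2}
$$

**Proof.** Let $(\mu,\beta)$ witness that $T$ is $\gamma$-separable, and take the $w_j$ of Lemma 2. Let $w\in\ell^2(E)$ have components $C_1\lambda_j^{-1}2^{-3j/2}w_j$ for $j\le J$ and zero for $j>J$. Then

$$
y_i\big(\langle w,\Phi_\lambda(A_i)\rangle+\beta\big)\ge\gamma-2^{1-J}\ge\gamma/2,
\qquad
\|w\|^2\le C\sum_{j=0}^J\lambda_j^{-2}2^{(k-3)j}.
$$

Since both labels occur, $w\ne0$. Dividing $(w,\beta)$ by $\|w\|$ proves (2). $\square$

**Theorem 1.** *For $0<\gamma\le1/2$ there is a feature map $\Phi$, linear in the support function, with $\rho_\Phi(\gamma)\ge c\,r_d(\gamma)$. For $d=2,3$, one such map works for all $\gamma$, and for every real Radon measure $\mu$ on $S$ there is $w_\mu$ with*

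$$
\int_S\sigma_A\,d\mu=\langle w_\mu,\Phi(A)\rangle\quad\text{for all }A\in\mathcal K_d .
\tag{3}
$$

**Proof.** Let $J$ be the least integer with $2^{2-J}\le\gamma$, so that $2^J\asymp1/\gamma$.

For $d=2,3$, take $\lambda_j^2=c2^{-j/2}$ for all $j$. The sum in (2) is then bounded independently of $J$. Hence the vectors $w$ in the proof of Lemma 3 converge as $J\to\infty$, and Lemma 2 gives (3) after scaling $\mu$.

For $d=4$, take $\lambda_j^2=1/(J+1)$ for $j\le J$ and zero otherwise. The sum equals $(J+1)^2$.

For $d\ge5$, take $\lambda_j^2=c2^{(j-J)/2}$ for $j\le J$ and zero otherwise. The sum is at most $C2^{(d-4)J}$.

In each case (2) gives the stated bound. $\square$

## 4. The margin of an arbitrary kernel

In this section we show that Theorem 1 is optimal. There are two difficulties. A feature map need not have any regularity, and an SVM has to reproduce only the signs of an SFM, not its values. We handle both by averaging many SVM decision functions. The average keeps the prescribed signs and has to be smooth.

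Averaging of classifiers goes back to Minsky and Papert [12], and was applied to arbitrary kernels in [9]. The smoothness comes from the classical $L^2$ estimate for the Radon transform. Related Fourier arguments bound the discrepancy of halfspaces in [1,10].

### 4.1. Averaging the decision functions

Fix $q\in\{1,2\}$ and $1\le n\le d$. We use the parameter sets

$$
P=([0,1]^n)^q\times[0,1]^q,\qquad Z=([0,1]^n)^q\times[-1,n+2]^q .
$$

For $p=(a,b)\in P$ and $z=(x,t)\in Z$, put

$$
a\odot x=\big(\langle a_i,x_i\rangle\big)_{i\le q},\qquad \ell(p,z)=t-a\odot x-b\in\mathbb R^q .
$$

**Definition 4.** A family $(A_p)_{p\in P}$ in $\mathcal K_d$ *realizes* a continuous function $g:\mathbb R^q\to\mathbb R$ if for every $z\in Z$ there are $\mu$ and $\beta$, with $|\mu|(S)\le1$, such that

$$
\int_S\sigma_{A_p}\,d\mu+\beta=g(\ell(p,z))\quad\text{for all }p\in P .
$$

**Lemma 4.** *Let $\Phi$ be a feature map and let $\Gamma\subset(0,1/2]$ be finite. Suppose that one family $(A_p)$ realizes a function $g_\gamma$ for each $\gamma\in\Gamma$. Then there are continuous functions $F_\gamma$ on $\mathbb R^q$ and a single function $U\ge0$ with $\int U^2\le C$ such that:*

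*(i) if $s\in[-1,1]^q$, $y\in\{-1,1\}$ and $y\,g_\gamma(s)\ge2\gamma$, then $y\,F_\gamma(s)\ge\rho_\Phi(\gamma)$;*

*(ii) every finite real measure $\nu$ on $\mathbb R^q$ satisfies*

$$
\Big|\int F_\gamma\,d\nu\Big|^2\le C\int_{\mathbb R^q}U(\xi)^2\,|\hat\nu(\xi)|^2\prod_{i=1}^q(1+|\xi_i|)^{-n}\,d\xi .
$$

*The constants do not depend on $\Phi$ or $\Gamma$.*

**Proof.** We first discretize, so that no measurability of $\Phi$ is needed. Partition $P$ and $Z$ into finitely many boxes and choose a representative in each box. Write $\bar p$ and $\bar z$ for the representatives of the boxes containing $p$ and $z$. By uniform continuity, the boxes can be taken so small that

$$
|g_\gamma(\ell(p,z))-g_\gamma(\ell(\bar p,\bar z))|\le\gamma\qquad(p\in P,\ z\in Z,\ \gamma\in\Gamma).
\tag{4}
$$

Fix $\gamma$ and $\bar z$. Consider the sets $A_{\bar p}$ with $|g_\gamma(\ell(\bar p,\bar z))|\ge\gamma$, each labelled by the sign $y$ of $g_\gamma(\ell(\bar p,\bar z))$. If both labels occur, they form a $\gamma$-separable data set. There are then $w$ and $\beta$, with $\|w\|\le1$ and $|\beta|\le1$, such that

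$$
y\big(\langle w,\Phi(A_{\bar p})\rangle+\beta\big)\ge\rho_\Phi(\gamma)
\tag{5}
$$

for all these sets. If at most one label occurs, (5) holds with $w=0$ and a suitable $\beta=\pm1$.

Put $W_\gamma(z)=(w,\beta)$ on the box of $\bar z$, and put $X(p)=(\Phi(A_{\bar p}),1)$. These are step functions of norm at most $\sqrt2$, with values in a finite-dimensional Euclidean space. Extend them by zero and define

$$
F_\gamma(s)=\iiint\big\langle X(a,b),\,W_\gamma(x,\ s+a\odot x+b)\big\rangle\,db\,da\,dx ,
$$

where $a,x\in([0,1]^n)^q$ and $b\in[0,1]^q$. The domain of integration has volume one.

If $s\in[-1,1]^q$, then $z=(x,s+a\odot x+b)$ belongs to $Z$ and $\ell(p,z)=s$. Thus (4) and (5) give (i).

The integral over $b$ is a correlation of two $L^2$ functions, so it is continuous in $s$. By dominated convergence $F_\gamma$ is continuous, and it has compact support. Let $\tilde X$ and $\tilde W_\gamma$ be the Fourier transforms in $b$ and $t$, respectively. The substitution $t=s+a\odot x+b$ gives

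$$
\hat F_\gamma(\xi)=\iint e^{i\langle\xi,\,a\odot x\rangle}\,\tilde X(a,-\xi)\cdot\tilde W_\gamma(x,\xi)\,da\,dx ,
$$

where the dot is the complex bilinear extension of the inner product.

For real $\tau$, consider the operator on $L^2([0,1]^n)$ with kernel $e^{i\tau\langle a,x\rangle}$. Its norm is at most $1$ by the Cauchy–Schwarz inequality, and at most $(2\pi/|\tau|)^{n/2}$ by Plancherel's theorem. The kernel in the formula for $\hat F_\gamma$ is a tensor product of $q$ such kernels. Applying the bound to each coordinate of the vectors, we obtain

$$
|\hat F_\gamma(\xi)|\le C\,U(\xi)V_\gamma(\xi)\prod_{i=1}^q(1+|\xi_i|)^{-n/2},
$$

where $U(\xi)=\|\tilde X(\cdot,-\xi)\|_{L^2}$ and $V_\gamma(\xi)=\|\tilde W_\gamma(\cdot,\xi)\|_{L^2}$.

Plancherel's theorem gives $\int U^2\le C$ and $\int V_\gamma^2\le C$. In particular $\hat F_\gamma$ is integrable, and Fourier inversion yields

$$
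\Big|\int F_\gamma\,d\nu\Big|\le(2\pi)^{-q}\int|\hat F_\gamma|\,|\hat\nu| .
$$

The Cauchy–Schwarz inequality now gives (ii). $\square$

### 4.2. Three families of sets

**Theorem 2.** *Every feature map $\Phi$ satisfies $\rho_\Phi(\gamma)\le C\,r_d(\gamma)$ for $0<\gamma\le1/2$. Consequently, (1) holds.*

**Proof.** Since $\rho_\Phi\le1$, it suffices to treat $\gamma\le\gamma_0$ for a small $\gamma_0=\gamma_0(d)$. For later use we work with an arbitrary finite set $\Gamma\subset(0,\gamma_0]$. In each case below, the family $(A_p)$ does not depend on $\gamma$, so Lemma 4 provides one function $U$ for all $\gamma\in\Gamma$.

Let $e_1,\dots,e_d$ be the standard basis. Let $v_1,v_2,v_3$ be unit vectors in the span of $e_1,e_2$ with $\langle v_i,v_j\rangle=-1/2$ for $i\ne j$.

*Case 1: $d=2,3$.* Take $q=1$ and $n=2$. Write $p=(a,b)=(\tau_1,\tau_2,\tau_3)$ and put

$$
A_p=\operatorname{conv}\{\tau_1v_1,\tau_2v_2,\tau_3v_3\}.
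$$

Then $\sigma_{A_p}(v_i)=\tau_i$. For fixed $z$, the function $\ell(p,z)$ is affine in the $\tau_i$, with three coefficients of modulus at most one. Hence the family realizes $g(s)=s/3$.

Take $\nu=\delta_{6\gamma}-\delta_{-6\gamma}$. Lemma 4(i) gives $\int F_\gamma\,d\nu\ge2\rho_\Phi(\gamma)$. Since $|\hat\nu(\xi)|\le12\gamma|\xi|$, Lemma 4(ii) gives $\rho_\Phi(\gamma)\le C\gamma$.

*Case 2: $d\ge5$.* Take $q=1$ and $n=d-2$. Let $A_p$ be the segment from $0$ to $d^{-1/2}(1,-a,-b)\in S$. For $z=(x,t)\in Z$ and $\tau\in[0,1]$, the vector $u=(t-\tau,x,1)/(2d)$ belongs to $S$, and

$$
\sigma_{A_p}(u)=\frac{(\ell(p,z)-\tau)_+}{2d^{3/2}} .
\tag{6}
$$

Put $h=16d^{5/2}\gamma$, and choose $\gamma_0$ so that $nh\le1$. The function

$$
\Lambda_h(s)=h-2s_++4\sum_{j=1}^{n-1}(-1)^{j-1}(s-jh)_+
$$

satisfies $\Lambda_h(jh)=(-1)^jh$ for $0\le j\le n$. The moduli of the coefficients of its nonconstant terms sum to less than $4d$. By (6), the family realizes $g_\gamma=\Lambda_h/(8d^{5/2})$, and $g_\gamma(jh)=(-1)^j2\gamma$.

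Take

$$
\nu=2^{-n}\sum_{j=0}^n(-1)^j\binom nj\delta_{jh}.
$$

Then $\int F_\gamma\,d\nu\ge\rho_\Phi(\gamma)$ and $|\hat\nu(\xi)|=|\sin(h\xi/2)|^n$. Therefore

$$
|\hat\nu(\xi)|^2(1+|\xi|)^{-n}\le h^n\min\{|h\xi|^n,|h\xi|^{-n}\}.
$$

Since $h\asymp\gamma$, Lemma 4(ii) gives

$$
\frac{\rho_\Phi(\gamma)^2}{\gamma^{d-2}}\le C\int_{\mathbb R}U(\xi)^2\min\{|\gamma\xi|,|\gamma\xi|^{-1}\}\,d\xi\qquad(\gamma\in\Gamma).
\tag{7}
$$

The right side is at most $C$.

*Case 3: $d=4$.* The preceding arguments give only $O(\gamma)$. To gain the logarithm we use a decision boundary with a corner, which obstructs smoothness at many scales at once. The choice of a corner is inspired by the obstruction to polynomial sign representation of an intersection of two half-planes [12].

Take $q=n=2$. Write $(a_2,b_2)=(\tau_1,\tau_2,\tau_3)$ and put

$$
\zeta_0=(1,-a_1,-b_1),\qquad \zeta_i=(2+\tau_i)v_i-15e_4\quad(i=1,2,3),
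$$

$$
A_p=\tfrac1{16}\operatorname{conv}\{\zeta_0,-\zeta_0,\zeta_1,\zeta_2,\zeta_3\}.
$$

Since $|\zeta_0|\le2$ and $|\zeta_i|<16$, we have $A_p\in\mathcal K_4$.

For $z\in Z$ let $u=(t_1,x_1,1)$. Then $|u|\le5$, so $\langle\zeta_i,u\rangle\le3\cdot5-15=0$ for $i=1,2,3$. Also $\langle\zeta_0,u\rangle=\ell_1(p,z)$ and $|\langle\zeta_0,v_i\rangle|\le2$. Hence

$$
\sigma_{A_p}(u/5)=\frac{|\ell_1(p,z)|}{80},\qquad \sigma_{A_p}(v_i)=\frac{2+\tau_i}{16}.
$$

For fixed $z$, the function $|\ell_1|-\ell_2$ is therefore a constant plus a linear combination of these four values. The moduli of the coefficients sum to at most $80+3\cdot16=128$. Thus the family realizes

$$
g(s_1,s_2)=\frac{|s_1|-s_2}{128}.
$$

Put $h=256\gamma$ and $\gamma_0=2^{-16}$, so that $\log(1/h)\ge\frac12\log(1/\gamma)$. For $h\le s\le\sqrt h$,

$$
g(\pm(s+h),s)=2\gamma,\qquad g(\pm(s-h),s)=-2\gamma,
$$

and these points lie in $[-1,1]^2$. Take

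$$
\nu=\int_h^{\sqrt h}\big(\delta_{(s+h,s)}+\delta_{(-s-h,s)}-\delta_{(s-h,s)}-\delta_{(h-s,s)}\big)\,\frac{ds}s .
$$

Lemma 4(i) gives $\int F_\gamma\,d\nu\ge2\rho_\Phi(\gamma)\log(1/h)$. On the other hand,

$$
\hat\nu(\xi,\eta)=-4\sin(h\xi)\int_h^{\sqrt h}\sin(s\xi)\,e^{-i\eta s}\,\frac{ds}s .
$$

Replacing $e^{-i\eta s}$ by $1$ changes the last integral by at most $|\eta|\sqrt h$. For $0<A<B$ we have

$$
\Big|\int_A^B\frac{\sin v}v\,dv\Big|\le C\min\{1,B,1/A\},
$$

by $|\sin v|\le v$ and an integration by parts. Set

$$
\omega_\gamma(\xi)=\min\{1,\ \sqrt\gamma\,|\xi|,\ (\gamma|\xi|)^{-1}\}.
$$

Using $|\sin(h\xi)|\le h|\xi|$, we obtain

$$
\frac{|\hat\nu(\xi,\eta)|}{(1+|\xi|)(1+|\eta|)}\le C\gamma\big(\omega_\gamma(\xi)+\sqrt\gamma\big).
$$

Lemma 4(ii) now yields

$$
\frac{\rho_\Phi(\gamma)^2\log^2(1/\gamma)}{\gamma^2}\le C\iint U(\xi,\eta)^2\big(\omega_\gamma(\xi)^2+\gamma\big)\,d\xi\,d\eta\qquad(\gamma\in\Gamma).
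\tag{8}
$$

The right side is at most $C$. Together with Theorem 1, the three cases prove (1). $\square$

**Remark 2.** The proof uses only data sets drawn from the finite collection $\{A_{\bar p}\}$, which does not depend on $\Phi$. Thus (1) remains true when the data are restricted to polytopes with at most three vertices for $d=2,3$, to polytopes with at most five vertices for $d=4$, or to segments starting at the origin for $d\ge5$.

**Corollary 1.** *For $d\ge2$, the following are equivalent.*

*(a) $d\le3$.*

*(b) There is a feature map for which every real Radon measure $\mu$ on $S$ has a representation (3).*

*(c) $\inf_{0<\gamma\le1/2}\rho_d(\gamma)/\gamma>0$.*

**Proof.** Theorem 1 shows that (a) implies (b), and Theorem 2 shows that (c) implies (a).

Assume (b), and choose $w_\mu$ in the closed span of $\Phi(\mathcal K_d)$. This determines $w_\mu$ uniquely. By (3), the map $\mu\mapsto w_\mu$ is linear and has closed graph for the total variation norm. Hence $\|w_\mu\|\le M|\mu|(S)$ for some $M$, and so $\rho_\Phi(\gamma)\ge\gamma/M$. $\square$

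## 5. Existence of one kernel for all margins

For $d\ge4$, the kernel of Theorem 1 depends on $\gamma$, which may be unknown. In this section we determine the cost of using one kernel at all scales. The number $\theta_j$ below is the fraction of the margin to be retained when $\gamma=2^{-j}$.

**Theorem 3.** *Let $d\ge4$, and let $(\theta_j)_{j\ge1}$ be positive and nonincreasing. There exist a feature map $\Phi$ and $c_0>0$ such that*

$$
\rho_\Phi(2^{-j})\ge c_0\,\theta_j\,2^{-j}\quad\text{for all }j\ge1
$$

*if and only if*

$$
\sum_{j\ge1}j\,\theta_j^2<\infty\quad(d=4),\qquad\qquad
\sum_{j\ge1}2^{(d-4)j}\,\theta_j^2<\infty\quad(d\ge5).
$$

*When the condition holds, $\Phi$ can be chosen linear in the support function.*

**Proof.** *Necessity.* Choose $j_0\ge1$ with $2^{-j_0}\le\gamma_0$. Use the proof of Theorem 2 with $\Gamma=\{2^{-j}:j_0\le j\le N\}$. The function $U$ is the same for all these margins, and the constants do not depend on $N$.

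Let $d\ge5$. For every $\xi\neq0$ we have $\sum_j\min\{2^{-j}|\xi|,2^j/|\xi|\}\le C$. Summing (7) gives

$$
\sum_{j=j_0}^N2^{(d-2)j}\rho_\Phi(2^{-j})^2\le C .
$$

Let $d=4$. For $\xi\ne0$ put $L=\max\{1,\log_2|\xi|\}$. Then $\omega_{2^{-j}}(\xi)\le2^{j-L}$ for $1\le j<L$, and $\omega_{2^{-j}}(\xi)\le2^{L-j/2}$ for $j>2L$. Also $\sum_{L\le j\le2L}1/j\le2$. Hence

$$
\sum_{j\ge1}\frac{\omega_{2^{-j}}(\xi)^2+2^{-j}}j\le C .
$$

Dividing (8) by $j$ and summing gives

$$
\sum_{j=j_0}^Nj\,4^j\rho_\Phi(2^{-j})^2\le C .
$$

In both cases, letting $N\to\infty$ proves necessity.

*Sufficiency.* Here constants may also depend on $(\theta_j)$. By Lemma 3 with $J=m+2$, it suffices to find positive weights with $\sum_j\lambda_j^2\le1$ and

$$
\sum_{j=0}^{m+2}\lambda_j^{-2}2^{(d-4)j}\le C\theta_m^{-2}\qquad(m\ge1).
\tag{9}
$$

For $d\ge5$, put

$$
\lambda_j^2=c\sum_{i\ge1,\ i+2\ge j}2^{(j-i)/2}\,2^{(d-4)i}\,\theta_i^2 .
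$$

Exchanging the order of summation shows that $\sum_j\lambda_j^2\le1$ for small $c$. For $j\le m+2$, keep only the term $i=m$. The left side of (9) is then at most

$$
C\theta_m^{-2}\sum_{j\le m+2}2^{(d-9/2)(j-m)}\le C\theta_m^{-2}.
$$

For $d=4$, put

$$
\lambda_j^2=c\sum_{i\ge1,\ 2i+2\ge j}\theta_i^2 .
$$

Then $\sum_j\lambda_j^2=c\sum_i(2i+3)\theta_i^2\le1$ for small $c$. If $j\le m+2$, the sum defining $\lambda_j^2$ contains every integer $i$ with $m/2\le i\le m$. By monotonicity, $\lambda_j^2\ge cm\theta_m^2/2$, and (9) follows. $\square$

**Remark 3.** For $d\ge4$, no single kernel attains the order (1) for all $\gamma$. Since $\rho_\Phi$ is nondecreasing, Theorem 3 gives the following for $a\ge0$, up to constants and for all small $\gamma$.

- For $d\ge5$, one kernel can guarantee $\gamma^{(d-2)/2}(\log\frac1\gamma)^{-a}$ if and only if $a>1/2$.
- For $d=4$, one kernel can guarantee $\gamma(\log\frac1\gamma)^{-1}(\log\log\frac1\gamma)^{-a}$ if and only if $a>1/2$.

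## 6. Two examples

**Example 1 (the $L^2$ kernel).** Let $\Phi(A)=\sigma_A\in L^2(\partial S)$, where $\partial S$ carries the uniform probability measure. Then

$$
\rho_\Phi(\gamma)\asymp\gamma^{(d+1)/2}.
$$

This is essentially the metric comparison in [14], and we include the short argument.

Let $T$ be $\gamma$-separable, and let $f$ and $g$ be convex combinations of support functions from its two classes. Then $|f-g|\ge2\gamma$ at some point of $S$, and by homogeneity at some point of $\partial S$. Since $f-g$ is $2$-Lipschitz, $|f-g|\ge\gamma$ on a cap of radius $\gamma/2$. Thus $\|f-g\|_2\ge c\gamma^{(d+1)/2}$. The SVM margin is half the distance between the convex hulls of the two classes, which gives the lower bound.

Conversely, take $A=S\cap e_d^\perp$ and $B=\operatorname{conv}(A\cup\{2\gamma e_d\})$ with opposite labels. For $u=(u',u_d)$,

$$
\sigma_B(u)-\sigma_A(u)=(2\gamma u_d-|u'|)_+ .
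$$

The pair is $\gamma$-separable by $\mu=\delta_{e_d}$, and its $L^2$ distance is $O(\gamma^{(d+1)/2})$. The same upper bound holds for a Gaussian kernel of fixed bandwidth built on the $L^2$ distance, because its feature map is Lipschitz for that distance.

Theorem 1 therefore improves the guarantee from order $\gamma^2$ to order $\gamma$ for $d=3$, and by a factor of order $\gamma^{-3/2}$ for $d\ge5$.

In the plane, one extra term already repairs the $L^2$ kernel. Regard $\sigma_A$ as a function of the angle and use

$$
\frac1{2\pi}\int_0^{2\pi}(\sigma_A\sigma_B+\sigma_A'\sigma_B').
$$

Its diagonal is at most one, since $\sigma_A^2+\sigma_A'^2=|\nabla\sigma_A|^2\le1$ almost everywhere. Fourier series and the identity $\sum_{m\in\mathbb Z}(1+m^2)^{-1}=\pi\coth\pi$ bound the supremum norm by $\sqrt{\pi\coth\pi}$ times the norm of this inner product. The convex hull argument above then gives a margin of at least $0.56\gamma$.

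**Example 2 (two-layer ReLU networks).** Represent $x\in S$ by the segment $[0,x]$, whose support function is $\langle x,u\rangle_+$. The SFM decision functions become

$$
x\longmapsto\int_S\langle x,u\rangle_+\,d\mu(u)+\beta,\qquad|\mu|(S)\le1 .
$$

These are two-layer ReLU networks with variation norm at most one, an output bias and no hidden biases. Variation-norm networks have been compared with particular kernels in [3,15]. Remark 2 compares them with all kernels at once. For fixed $d\ge5$, the best margin that a kernel bounded by one can guarantee on all point sets separated by such a network with margin $\gamma$ is of order exactly $\gamma^{(d-2)/2}$.

## 7. Conclusions

For compact convex data in the unit ball, an SVM with one fixed kernel reproduces every SFM hyperplane in dimensions two and three, and loses only a constant factor in the margin. In the worst case, every kernel loses a factor of order at least $\log(1/\gamma)$ in dimension four, and at least $\gamma^{-(d-4)/2}$ in dimension $d\ge5$. Feature maps that are linear in the support function attain these orders, and Theorem 3 describes the additional cost of not knowing $\gamma$.

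The results concern worst-case hard margins in a fixed dimension, and they are not lower bounds on sample complexity. We have not determined how the constants depend on $d$, or whether segments alone force the logarithm in dimension four. These questions are left for future study.
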